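# Tensor RPCA with a Constant Fraction of Adversarial Errors at Linear Multi-Rank, for Generic Transforms and Long Tubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor robust principal component analysis (RPCA) under the transformed t-SVD when an adversary chooses the corrupted entries. Published guarantees allow a fraction of such entries that vanishes as the rank grows. We show that this trade-off disappears for generic transforms and long tubes.

Consider an $n\times n\times q$ tensor with $q\ge C_\eta n^{2+\eta}$, for any fixed $\eta\in(0,1]$. Fix its singular subspaces in the transformed domain, and assume that their projections, averaged over frequencies, have spectral norm below a small constant. This permits a multi-rank sum proportional to $nq$. For all but an exponentially small fraction of orthogonal transforms, a polynomial-time alternating method converges linearly to the ground truth, even when a small constant fraction of every tube is arbitrarily corrupted. The method starts from zero, is stable under noise, and needs neither the multi-rank nor the condition number. If the subspaces are also incoherent, or are random, $q$ need only be polynomial in the rank and $\log n$.

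On well-conditioned tensors of linear multi-rank, convex tensor RPCA fails at a corruption fraction $\mathcal O(1/n)$. Our proof rests on a new uncertainty principle, which is false for the Fourier transform.

## 1. Introduction

Videos, hyperspectral images and time series of traffic matrices are three-way arrays, and some of their entries are usually wrong. Tensor RPCA splits such an array into a low-rank part and a sparse part. In the transformed t-SVD model (Kilmer & Martin, 2011; Kernfeld et al., 2015), a unitary matrix $\Phi$ is applied to every tube, and the resulting frontal slices have low ranks $r_1,\dots,r_q$. These ranks form the multi-rank. Their sum $s_r$ is at most $nq$.

When the corrupted positions are random, convex programs correct a constant fraction of them (Lu et al., 2019; Lu, 2021). Occlusions and damaged frames, however, are not random. For arbitrary positions, Qiu et al. (2022) prove that their alternating projection method APT tolerates a fraction of order $1/(\mu s_r\kappa\sqrt q)$, where $\mu$ is an incoherence parameter and $\kappa$ is the condition number. As in matrix RPCA, the product of the rank and the corruption fraction must be small. We ask whether the third mode can remove this trade-off.

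The incoherence condition of Qiu et al. suggests how. Let $P_k$ project onto the column space of the $k$-th transformed slice. Their condition bounds the largest *diagonal entry* of $\sum_kP_k$. We bound the largest *eigenvalue* of the same matrix, so that no direction is used at most frequencies. This constraint is convex, and an algorithm can enforce it. For a generic transform, it also prevents a tensor from being sparse.

*Table 1. Tensor RPCA under the transformed t-SVD, for size $n\times n\times q$. Each positive result has its own assumption on the singular subspaces.*

| method | corrupted positions | tolerated fraction | transform and shape |
|---|---|---|---|
| T-TRPCA (Lu, 2021) | random | constant | any unitary |
| T-TRPCA | adversarial | at most $\kappa q/s_r$ (Proposition 6.1) | any orthogonal |
| APT (Qiu et al., 2022) | adversarial, counted per slice | order $1/(\mu s_r\kappa\sqrt q)$ | any unitary |
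| MAPT (this paper) | adversarial, counted per tube | constant, up to $s_r\asymp nq$ | generic orthogonal, $q\gtrsim n^{2+\eta}$ |

The main contributions are as follows.

- We propose MAPT, an alternating projection method with a matrix-valued threshold. For a generic transform and $q\gtrsim n^{2+\eta}$, it corrects a constant fraction of every tube at linear multi-rank, under the eigenvalue condition above (Theorem 5.5). Both orders are the largest possible.
- In the same regime, we prove an uncertainty principle that holds simultaneously for all tensors satisfying the eigenvalue condition on both sides (Theorem 5.4).
- For incoherent or random subspaces, we replace $n$ in the tube-length condition by the rank, up to incoherence and logarithmic factors (Theorem 5.6).

"Generic" means Haar distributed and independent of the singular subspaces. This also covers data of low multi-rank under a fixed orthogonal transform, such as the DCT, whose frames are mixed by a Haar matrix before corruption. The adversary knows both the transform and the data. It may corrupt whole frames, but not whole tubes. The constants are small and have not been optimized.

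**Notations.** Calligraphic letters denote tensors in $\mathbb R^{n_1\times n_2\times q}$. We put $n=\max(n_1,n_2)$ and $N=n_1n_2$. A tube is $\mathcal X(i,j,:)$, and a frame is $\mathcal X(:,:,t)$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. A Gaussian matrix has independent standard normal entries. A tensor is *$m$-sparse* if every tube has at most $m$ nonzero entries.

## 2. Preliminaries

Let $\Phi\in\mathbb R^{q\times q}$ be orthogonal. The transformed slices of $\mathcal X$ are
$$\hat X_k=\sum_{t=1}^q\Phi_{kt}\,\mathcal X(:,:,t),\qquad k=1,\dots,q,$$
and $\langle\mathcal X,\mathcal Y\rangle=\sum_k\langle\hat X_k,\hat Y_k\rangle$.

For sequences of square matrices $\mathbf P=(P_k)$ and $\mathbf Q=(Q_k)$, we write $\mathbf P\mathcal X\mathbf Q$ for the tensor with transformed slices $P_k\hat X_kQ_k$. This is the tensor-tensor product, with the outer factors specified in the transformed domain. Functions such as $\mathbf P^{1/2}$ and $|\mathbf P|$ act on each matrix of the sequence, and $\mathbf I$ is the sequence of identity matrices.

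**Definition 2.1** (multi-rank; Kilmer et al., 2021). The multi-rank of $\mathcal X$ is $(r_1,\dots,r_q)$ with $r_k=\operatorname{rank}\hat X_k$. We put $s_r=\sum_kr_k$. The tubal rank is $\max_kr_k$. The condition number $\kappa$ is the ratio of the largest to the smallest nonzero singular value among all the $\hat X_k$.

**Definition 2.2** (overlap). For $\theta>0$, let
$$\mathbb K(\theta)=\Big\{(P_k)_{k=1}^q:\ 0\preceq P_k\preceq I,\quad\frac1q\sum_kP_k\preceq\theta I\Big\}.$$
The matrices are symmetric, of size $n_1$ when they act on the left and $n_2$ when they act on the right. A tensor has *overlap at most $\theta$* if $\mathcal X=\mathbf P\mathcal X\mathbf Q$ for some sequences of orthogonal projections $\mathbf P,\mathbf Q\in\mathbb K(\theta)$.

The set $\mathbb K(\theta)$ does not depend on $\Phi$. By taking traces, overlap at most $\theta$ implies $s_r\le\theta nq$. Individual slices may have full rank or be supported on a single entry.

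## 3. Related Work

**Matrix and tensor RPCA.** For a $\mu_0$-incoherent matrix of rank $r$, an adversarial fraction of order $1/(\mu_0r)$ per row and column can be corrected by convex optimization (Hsu et al., 2011) or by alternating projection (Netrapalli et al., 2014). For the t-SVD, the convex method T-TRPCA solves
$$\min_{\mathcal L,\mathcal S}\ \sum_k\|\hat L_k\|_*+\lambda\|\mathcal S\|_1\quad\text{subject to}\quad\mathcal L+\mathcal S=\mathcal D.\tag{1}$$
Its constant-fraction guarantees assume random positions (Lu et al., 2019; Lu, 2021). Lu & Zhou (2019) also test it with random orthogonal transforms.

Deterministic analyses are given by Shen et al. (2020), Qiu et al. (2022) and Wu (2025). To our knowledge, the admissible fraction decays with the rank in each of them. Cai et al. (2026) consider corruption of whole tubes, because entrywise sparsity does not survive the transform.

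**Random transforms.** For a single tube, our result is of the same kind as Kashin's theorem (Kashin, 1977) and decoding by linear programming (Candès & Tao, 2005). McCoy & Tropp (2014) study demixing when one component is rotated at random in the entire ambient space. Here a single $q\times q$ matrix is shared by all tubes, so some low-rank tensors are sparse for every $\Phi$ (Section 6.2).

The quantity $\|\sum_kP_k\|$ is an upper fusion frame bound. Boufounos et al. (2011) show that separation between subspaces helps sparse recovery when the subspaces are known. In our problem they are unknown. Alternating projection between two incoherent sets is analyzed by Hegde & Baraniuk (2012).

## 4. Alternating Projection with a Matrix Threshold

We first describe the low-rank step (Section 4.1) and then the complete method (Section 4.2). The constants $\alpha$ and $\delta$ are specified in Section 5, and $m=\lfloor\alpha q\rfloor$.

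### 4.1. The Low-Rank Step

A large rank-one error in a single frame appears in the transformed slices with the same singular vectors at every frequency. Truncated t-SVD keeps it. We exclude it by limiting how often a direction may be used. Given $\mathcal Y$, we solve
$$\max_{\mathbf P\in\mathbb K(\delta)}\langle\mathbf P\mathcal Y,\mathcal Y\rangle,\qquad\max_{\mathbf Q\in\mathbb K(\delta)}\langle\mathcal Y\mathbf Q,\mathcal Y\rangle,\tag{2}$$
and return $\mathbf P\mathcal Y\mathbf Q$.

By Lagrange duality, an optimal $P_k$ keeps the positive eigenspace of $\hat Y_k\hat Y_k^T-\Lambda$ and discards the negative one, where $\Lambda\succeq0$ is shared by all frequencies. A scalar $\Lambda$ would give the usual multi-rank truncation. Thus (2) replaces the scalar threshold by a matrix.

Both problems in (2) are semidefinite programs over a bounded set with the interior point $(\delta/2)\mathbf I$. Interior-point methods find a feasible solution within $\xi^2$ of the optimum using a number of arithmetic operations polynomial in $n$, $q$ and $\log(2+\|\mathcal Y\|_F/\xi)$ (Nesterov & Nemirovskii, 1994).

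### 4.2. The Complete Algorithm

Let $\mathrm{Top}_m$ keep the $m$ entries of largest magnitude in each tube, with ties broken arbitrarily.

> **Algorithm 1** MAPT: Matrix-Threshold Alternating Projection for Tensor RPCA
>
> **Require:** $\mathcal D$, $\Phi$, number of iterations $T$, tolerance $\xi$.
> 1. $\mathcal S_0=0$
> 2. **for** $\ell=0$ to $T-1$ **do**
> 3. $\quad\mathcal Y=\mathcal D-\mathcal S_\ell$
> 4. $\quad$ find feasible $\mathbf P,\mathbf Q$ within $\xi^2$ of the maxima in (2)
> 5. $\quad\mathcal L_{\ell+1}=\mathbf P\mathcal Y\mathbf Q$
> 6. $\quad\mathcal S_{\ell+1}=\mathrm{Top}_m(\mathcal D-\mathcal L_{\ell+1})$
> 7. **end for**
> 8. **Return:** $\mathcal L_T$ and $\mathcal S_T$

No parameter of the algorithm depends on the ground truth.

## 5. Theoretical Guarantees

Fix $\eta\in(0,1]$. The results below hold with absolute constants $\alpha,c>0$, and with constants $\delta\in(0,1/4)$ and $C_\eta$ that depend only on $\eta$. They are chosen in Appendix A.5. We observe
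$$\mathcal D=\mathcal L^*+\mathcal S^*+\mathcal N,$$
where $\mathcal N$ is an arbitrary noise tensor.

**Assumption 5.1.** $\mathcal L^*=\mathbf P^*\mathcal L^*\mathbf Q^*$ for sequences of orthogonal projections $\mathbf P^*,\mathbf Q^*\in\mathbb K(\delta)$.

**Assumption 5.2.** Every tube of $\mathcal S^*$ has at most $m=\lfloor\alpha q\rfloor$ nonzero entries.

We first isolate two deterministic conditions that imply convergence.

**Proposition 5.3** (global linear convergence). *Let Assumptions 5.1 and 5.2 hold. Suppose that every $2m$-sparse $\mathcal Z$ satisfies*
$$\|\mathbf P^*\mathcal Z\|_F\le\tfrac1{28}\|\mathcal Z\|_F,\qquad\|\mathcal Z\mathbf Q^*\|_F\le\tfrac1{28}\|\mathcal Z\|_F,\tag{3}$$
$$\|\mathbf P^{1/2}\mathcal Z\mathbf Q^{1/2}\|_F\le\tfrac1{28}\|\mathcal Z\|_F\quad\text{for all }\mathbf P,\mathbf Q\in\mathbb K(2\sqrt\delta).\tag{4}$$
*Then, for every $T\ge1$, the output of Algorithm 1 satisfies*
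$$\max\{\|\mathcal L_T-\mathcal L^*\|_F,\|\mathcal S_T-\mathcal S^*\|_F\}\le6\cdot2^{-T}\|\mathcal S^*\|_F+18\|\mathcal N\|_F+6\xi.\tag{5}$$

Condition (3) is one-sided and concerns only the true subspaces. The algorithm never has to verify it or impose it on an iterate. The iterates are controlled by the two-sided condition (4), which is a property of the transform alone.

**Theorem 5.4** (uncertainty principle). *Let $q\ge C_\eta n^{2+\eta}$, and let $\Phi$ be Haar distributed on the orthogonal group. With probability at least $1-e^{-cq}$, condition (4) holds for every $2m$-sparse $\mathcal Z$.*

*On this event, every tensor of overlap at most $2\sqrt\delta$ has at most a fraction $28^{-2}$ of its squared Frobenius norm on any set containing at most $2m$ entries of each tube.*

**Theorem 5.5** (exact and stable recovery). *Let $q\ge C_\eta n^{2+\eta}$. Fix sequences of orthogonal projections $\mathbf P^*,\mathbf Q^*\in\mathbb K(\delta)$, and let $\Phi$ be Haar distributed. With probability at least $1-3e^{-cq}$, the bound (5) holds simultaneously for all $\mathcal L^*$ with $\mathcal L^*=\mathbf P^*\mathcal L^*\mathbf Q^*$, all $\mathcal S^*$ satisfying Assumption 5.2, and all $\mathcal N$.*

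Without noise, accuracy $\epsilon$ is reached after $\mathcal O(\log(2+\|\mathcal S^*\|_F/\epsilon))$ iterations with $\xi=\epsilon/12$.

Assumption 5.2 passes to every block $\mathcal S^*(I,I',:)$. Large frames can therefore be processed block by block.

**Theorem 5.6** (shorter tubes). *Let $n_1=n_2=n$, $q\ge C_\eta$ and $b=\lfloor(q/C_\eta)^{1/(2+\eta)}\rfloor$. Let $\Phi$ be Haar distributed, and let $K$ be a sufficiently large constant depending only on $\eta$. Assume one of the following.*

*(a) Incoherent subspaces. We have $\mathcal L^*=\mathbf P^*\mathcal L^*\mathbf Q^*$ for fixed orthogonal projections $\mathbf P^*,\mathbf Q^*\in\mathbb K(\delta/16)$. All diagonal entries of every $P_k^*$ and $Q_k^*$ are at most $\nu/n$, where $\nu\ge1$, and $b\ge K\nu\log(nq)$.*

*(b) Random subspaces. We have $\hat L_k^*=X_kC_kY_k^T$, where the $X_k,Y_k\in\mathbb R^{n\times r_k}$ are Gaussian and independent of each other and of $\Phi$, and the $C_k$ are arbitrary. Moreover, $\sum_kr_k\le q\min(n,b)/K$ and $q\ge K\log(nq)$.*

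*Partition the rows and columns as in Appendix A.6, which uses only $n$ and $b$. Run Algorithm 1 on each block with tolerance $\xi/n$. With probability at least $1-(nq)^{-10}$, the assembled output satisfies (5) for all $\mathcal S^*$ satisfying Assumption 5.2 and all $\mathcal N$.*

For $\mu_0$-incoherent slices of rank at most $r$, one can take $\nu=\mu_0r$ in (a). When $q\ge C_\eta n^{2+\eta}$, part (b) covers every multi-rank with $s_r\le nq/K$.

The closest earlier result is Theorem 5.4 of Qiu et al. (2022). It applies to every unitary transform and every tube length, and it counts errors per horizontal and lateral slice. Its normalization forces $\mu\ge q$, so it allows $\mathcal O(n/(s_r\kappa\sqrt q))$ errors in a slice of $nq$ entries. Under the hypotheses above, a slice may contain $n\lfloor\alpha q\rfloor$ errors. In this setting we also address two issues that they leave open: dense noise, and thresholds that depend on unknown properties of the ground truth.

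## 6. Examples

We report no numerical experiments. The following examples show why the method, the assumption and the transform all matter.

### 6.1. The Convex Method

**Proposition 6.1.** *Let $\Phi$ be any orthogonal matrix, and let $\mathcal L^*\ne0$ have multi-rank sum $s_r$ and condition number $\kappa$. Let $\mathcal S^*$ equal one on $h$ frames and zero elsewhere. If $h/q>\kappa q/s_r$, then there is no $\lambda\geq0$ for which $(\mathcal L^*,\mathcal S^*)$ solves (1) with $\mathcal D=\mathcal L^*+\mathcal S^*$.*

For $s_r\asymp nq$ and bounded $\kappa$, program (1) therefore fails at a fraction $\mathcal O(1/n)$.

### 6.2. Incoherence Is Not Enough

Let $\mathcal X$ have one all-ones frame and zeros elsewhere. Under every transform it has tubal rank one and perfectly incoherent singular vectors. It is also $1$-sparse. Hence the eigenvalue bound in Assumption 5.1 cannot be replaced by a bound on diagonal entries.

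### 6.3. The Fourier Transform Is Exceptional

Let $n_1=n_2=n\le q$, and let $\mathcal X(i,j,t)$ be the indicator of $t\equiv i+j\pmod q$. Under the unitary DFT,
$$\hat X_k=q^{-1/2}f_kf_k^T,\qquad f_k=(\omega^{ik})_{i=1}^n,$$
where $\omega$ is a primitive $q$-th root of unity. The projections $f_kf_k^H/n$ average to $I/n$. Thus $\mathcal X$ has overlap $1/n$, in the complex version of Definition 2.2, and is $1$-sparse. The decompositions $(\mathcal X,0)$ and $(0,\mathcal X)$ cannot be distinguished.

## 7. Conclusion

For a generic orthogonal transform and long tubes, small overlap across frequencies allows a constant fraction of adversarial errors per tube to be corrected at linear multi-rank. The recovery is stable and takes polynomial time. We do not know whether the exponent $2+\eta$ can be lowered to cover cubic tensors of linear rank. It would also be useful to find an explicit fast transform satisfying (4).

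## A. Proofs

The proof is organized as follows.

- Conditions (3) and (4) imply that each iteration halves the error (A.2).
- The seminorm in (4) is small on tensors with independent, identically distributed Gaussian slices, whatever their covariance (A.3).
- Any seminorm with this property is small on the Haar transforms of *all* sparse tensors (A.4).
- Sections A.5 to A.7 deduce the stated results.

### A.1. Basic Facts

Facts F1 to F3 can be found in Vershynin (2018) and Boucheron et al. (2013).

**F1** (Sudakov–Fernique). If two centered continuous Gaussian processes on a compact set satisfy $\mathbb E(g_x-g_y)^2\le\mathbb E(g'_x-g'_y)^2$ for all $x,y$, then $\mathbb E\sup g_x\le\mathbb E\sup g'_x$.

**F2.** If $f_1,\dots,f_L$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i(f_i-\mathbb Ef_i)\le\sqrt{2\log L}$. An $a\times a'$ Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt{a'}$.

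**F3.** The unit ball of a $d$-dimensional normed space contains a $1/12$-net of size at most $25^d$.

**F4** (Meckes, 2019, Theorem 5.17). If $f$ is $1$-Lipschitz on $SO(q)$ in the Frobenius norm, then under Haar measure $\Pr(f\ge\mathbb Ef+u)\le e^{-(q-2)u^2/24}$.

**F5** (matrix Chernoff; Tropp, 2012, Theorem 1.1). Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If $v\ge8\|\mathbb EV\|$ and $v>0$, then $\Pr(\|V\|\ge v)\le de^{-v/R}$. If $\mathbb EV=pI$, then $\Pr(\lambda_{\min}(V)\le p/2)\le de^{-p/(8R)}$.

### A.2. Proof of Proposition 5.3

At iteration $\ell$, write $\mathcal Y=\mathcal L^*+\mathcal E$ with $\mathcal E=\mathcal S^*-\mathcal S_\ell+\mathcal N$. Put $e_\ell=\|\mathcal E\|_F+\xi$.

**(i) Size of the low-rank error.** We have $(I-P_k)^2\preceq I-P_k$, and $\mathbf P^*$ is feasible in (2). Therefore
$$\|(\mathbf I-\mathbf P)\mathcal Y\|_F^2\le\langle(\mathbf I-\mathbf P)\mathcal Y,\mathcal Y\rangle\le\|(\mathbf I-\mathbf P^*)\mathcal Y\|_F^2+\xi^2\le e_\ell^2.$$
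Likewise $\|\mathcal Y(\mathbf I-\mathbf Q)\|_F\le e_\ell$. Since $\mathcal Y-\mathbf P\mathcal Y\mathbf Q=(\mathbf I-\mathbf P)\mathcal Y+\mathbf P\mathcal Y(\mathbf I-\mathbf Q)$, we get
$$\|\mathcal L^*-\mathcal L_{\ell+1}\|_F\le3e_\ell.\tag{6}$$

Put $\mathbf A=\mathbf P^*-\mathbf P$ and $\mathbf B=\mathbf Q^*-\mathbf Q$. Then $\mathbf A\mathcal L^*=(\mathbf I-\mathbf P)(\mathcal Y-\mathcal E)$, so $\|\mathbf A\mathcal L^*\|_F\le2e_\ell$. Likewise $\|\mathcal L^*\mathbf B\|_F\le2e_\ell$. Expanding $\mathbf P\mathcal L^*\mathbf Q$ gives
$$\mathcal L^*-\mathcal L_{\ell+1}=\mathbf A\mathcal L^*+\mathcal L^*\mathbf B-\mathbf A\mathcal L^*\mathbf B-\mathbf P\mathcal E\mathbf Q.\tag{7}$$

**(ii) Correlation with sparse tensors.** Let $\mathcal Z$ be $2m$-sparse with $\|\mathcal Z\|_F=1$. By (3),
$$|\langle\mathbf A\mathcal L^*,\mathcal Z\rangle|=|\langle\mathbf A\mathcal L^*,\mathcal Z\mathbf Q^*\rangle|\le\tfrac2{28}e_\ell,\qquad|\langle\mathcal L^*\mathbf B,\mathcal Z\rangle|=|\langle\mathcal L^*\mathbf B,\mathbf P^*\mathcal Z\rangle|\le\tfrac2{28}e_\ell.$$
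Since $\mathbb K(\delta)\subset\mathbb K(2\sqrt\delta)$, condition (4) gives
$$|\langle\mathbf P\mathcal E\mathbf Q,\mathcal Z\rangle|=|\langle\mathbf P^{1/2}\mathcal E\mathbf Q^{1/2},\mathbf P^{1/2}\mathcal Z\mathbf Q^{1/2}\rangle|\le\tfrac1{28}e_\ell.$$

For the remaining term, note that $0\preceq|A_k|\preceq I$. For a unit vector $z$, Cauchy–Schwarz gives
$$\frac1q\sum_kz^T|A_k|z\le\frac1q\sum_k\|A_kz\|\le\frac1q\sum_k\big(\|P_k^*z\|+\|P_kz\|\big)\le2\sqrt\delta.$$
Hence $|\mathbf A|\in\mathbb K(2\sqrt\delta)$, and the same holds for $|\mathbf B|$. Moreover,
$$\big\||\mathbf A|^{1/2}\mathcal L^*|\mathbf B|^{1/2}\big\|_F^2=\big\langle|\mathbf A|\mathcal L^*,\mathcal L^*|\mathbf B|\big\rangle\le\|\mathbf A\mathcal L^*\|_F\|\mathcal L^*\mathbf B\|_F\le4e_\ell^2.$$
Write $\mathbf A=|\mathbf A|^{1/2}\operatorname{sgn}(\mathbf A)|\mathbf A|^{1/2}$, and similarly for $\mathbf B$. By (4),
$$|\langle\mathbf A\mathcal L^*\mathbf B,\mathcal Z\rangle|\le2e_\ell\big\||\mathbf A|^{1/2}\mathcal Z|\mathbf B|^{1/2}\big\|_F\le\tfrac2{28}e_\ell.$$
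Adding the four bounds in (7), every $2m$-sparse $\mathcal Z$ satisfies
$$|\langle\mathcal L^*-\mathcal L_{\ell+1},\mathcal Z\rangle|\le\tfrac14e_\ell\|\mathcal Z\|_F.\tag{8}$$

**(iii) The sparse step.** Let $\mathcal R=\mathcal L^*-\mathcal L_{\ell+1}+\mathcal N$ and $\mathcal Z=\mathcal S_{\ell+1}-\mathcal S^*$. The tensor $\mathcal S_{\ell+1}$ is a nearest $m$-sparse tensor to $\mathcal S^*+\mathcal R$. Thus $\|\mathcal Z-\mathcal R\|_F\le\|\mathcal R\|_F$, that is, $\|\mathcal Z\|_F^2\le2\langle\mathcal Z,\mathcal R\rangle$. Since $\mathcal Z$ is $2m$-sparse, (8) yields
$$\|\mathcal S_{\ell+1}-\mathcal S^*\|_F\le\tfrac12e_\ell+2\|\mathcal N\|_F.\tag{9}$$

Consequently $e_{\ell+1}\le e_\ell/2+3\|\mathcal N\|_F+\xi$. Also $e_0\le\|\mathcal S^*\|_F+\|\mathcal N\|_F+\xi$. By induction,
$$e_\ell\le2^{-\ell}\|\mathcal S^*\|_F+6\|\mathcal N\|_F+2\xi.$$
Taking $\ell=T-1$ in (6) and (9) proves (5). ∎

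### A.3. Gaussian Slices

We identify $q$ matrices $W_1,\dots,W_q$ of size $n_1\times n_2$ with the matrix $W\in\mathbb R^{q\times N}$ whose rows are their vectorizations. Under this identification, tubes are columns and the transform is $Z\mapsto\Phi Z$.

From now on, $H=(h_{ka})$ is a $q\times N$ Gaussian matrix. For $M\in\mathbb R^{N\times N}$, regard the rows as $n_1\times n_2$ matrices $M_1,\dots,M_N$. The slices of $HM$ are then $\sum_ah_{ka}M_a$.

**Definition A.1.** A seminorm $F$ on $\mathbb R^{q\times N}$ is *$\gamma$-small* if $F(W)\le\|W\|_F$ for all $W$, and
$$\mathbb EF(HM)\le\gamma\sqrt q\,\|M\|_F\quad\text{for every }M\in\mathbb R^{N\times N}.$$

The next factorization comes from work on noncommutative Khintchine inequalities (Cadilhac, 2019). We include its proof.

**Lemma A.2.** *For any $M_1,\dots,M_N$ there are matrices $A,B\succeq0$ and $U_1,\dots,U_N$ such that*
$$M_a=AU_a+U_aB,\qquad\sum_aU_aU_a^T\preceq I,\qquad\sum_aU_a^TU_a\preceq I,$$
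*and $\|A\|_F^2+\|B\|_F^2\le\sum_a\|M_a\|_F^2$.*

*Proof.* Among all decompositions $M_a=R_a+V_a$, minimize
$$\big\|[R_1\ \cdots\ R_N]\big\|_*+\big\|[V_1^T\ \cdots\ V_N^T]\big\|_*.$$
The objective is convex and coercive, so a minimizer exists. At a minimizer, the two norms have a common subgradient $(U_a)$, at $(R_a)$ and at $(V_a)$ respectively.

If $R=O\Sigma O'^T$ is a compact SVD, every subgradient of the nuclear norm at $R$ has the form $U=OO'^T+U_0$, with $O^TU_0=0$, $U_0O'=0$ and $\|U_0\|\le1$. In particular, $\|U\|\le1$ and $R=(RR^T)^{1/2}U$. Applying this to both block rows gives the two operator inequalities, together with
$$R_a=AU_a,\qquad V_a=U_aB,\qquad A=\Big(\sum_aR_aR_a^T\Big)^{1/2},\qquad B=\Big(\sum_aV_a^TV_a\Big)^{1/2}.$$
Finally, $\langle R_a,V_a\rangle=\operatorname{tr}(U_a^TAU_aB)\ge0$. Hence
$$\sum_a\|M_a\|_F^2\ge\sum_a\big(\|R_a\|_F^2+\|V_a\|_F^2\big)=\|A\|_F^2+\|B\|_F^2.\qquad∎$$

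**Lemma A.3.** *The seminorm*
$$F_\theta(W)=\sup_{\mathbf P,\mathbf Q\in\mathbb K(\theta)}\Big(\sum_k\|P_k^{1/2}W_kQ_k^{1/2}\|_F^2\Big)^{1/2}$$
*is $\sqrt2(3\theta)^{1/4}$-small. For fixed orthogonal projections $\mathbf P^*,\mathbf Q^*\in\mathbb K(\delta)$, the seminorms $(\sum_k\|P_k^*W_k\|_F^2)^{1/2}$ and $(\sum_k\|W_kQ_k^*\|_F^2)^{1/2}$ are $\sqrt\delta$-small.*

*Proof.* All three seminorms are bounded by $\|W\|_F$. Let $W=HM$. Then
$$\mathbb E\sum_k\|P_k^*W_k\|_F^2=\sum_a\operatorname{tr}\Big(M_a^T\sum_kP_k^*M_a\Big)\le\delta q\|M\|_F^2.$$
The same computation applies to $\mathbf Q^*$, which proves the second claim.

For the first claim, Lemma A.2 gives $W_k=AY_k+Y_kB$ with $Y_k=\sum_ah_{ka}U_a$. We use a fourth-moment estimate as in Haagerup & Musat (2007). By Wick's formula,
$$\mathbb E(Y_kY_k^T)^2=\sum_{a,a'}\big(U_aU_a^TU_{a'}U_{a'}^T+U_aU_{a'}^TU_{a'}U_a^T+U_aU_{a'}^TU_aU_{a'}^T\big).$$
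Each of the first two sums is at most $I$. At a unit vector $z$, the quadratic form of the third is
$$\sum_{a,a'}\langle U_{a'}U_a^Tz,U_aU_{a'}^Tz\rangle\le\sum_{a,a'}\|U_{a'}U_a^Tz\|^2\le1.$$
Thus $\mathbb E(Y_kY_k^T)^2\preceq3I$.

For every $\mathbf P\in\mathbb K(\theta)$ we have $\sum_k\|P_kA\|_F^2\le\theta q\|A\|_F^2$. By Cauchy–Schwarz,
$$\sum_k\|P_k^{1/2}AY_k\|_F^2=\sum_k\langle P_kA,AY_kY_k^T\rangle\le\sqrt{\theta q}\,\|A\|_F\Big(\sum_k\|AY_kY_k^T\|_F^2\Big)^{1/2}.$$
The right side does not depend on $\mathbf P$, and its expectation is at most $\sqrt{3\theta}\,q\|A\|_F^2$. The transposed argument bounds $\sum_k\|Y_kBQ_k^{1/2}\|_F^2$ uniformly in $\mathbf Q$.

Apply the triangle inequality to $W_k=AY_k+Y_kB$. Drop the contraction $Q_k^{1/2}$ from the first term and $P_k^{1/2}$ from the second. Jensen's inequality gives
$$\mathbb EF_\theta(HM)\le(3\theta)^{1/4}\sqrt q\,(\|A\|_F+\|B\|_F)\le\sqrt2(3\theta)^{1/4}\sqrt q\,\|M\|_F.\qquad∎$$

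### A.4. From Gaussian Slices to All Sparse Tensors

The first lemma is a version of Chevet's inequality for a Gaussian matrix shared by $N$ columns.

**Lemma A.4** (decoupling). *Let $\mathbb X$ and $\mathbb S$ be nonempty compact subsets of the Frobenius unit ball of $\mathbb R^{q\times N}$. Let $G$ be a $q\times q$ Gaussian matrix. Then*
$$\mathbb E\sup_{X\in\mathbb X,\,Z\in\mathbb S}\langle X,GZ\rangle\le\sqrt2\Big(\mathbb E\sup_{X\in\mathbb X}\|H^TX\|_F+\mathbb E\sup_{Z\in\mathbb S}\|H^TZ\|_F\Big).$$

*Proof.* Let $U,V$ be symmetric matrices with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $\lambda_i,\lambda'_j$. Then
$$\big\||U|-|V|\big\|_F^2=\sum_{i,j}(|\lambda_i|-|\lambda'_j|)^2\langle u_i,v_j\rangle^2\le\|U-V\|_F^2.$$
Applied to the symmetric dilations of rectangular matrices $R$ and $R'$, this gives the inequality of Araki & Yamagami (1981):
$$\|(RR^T)^{1/2}-(R'R'^T)^{1/2}\|_F\le\sqrt2\,\|R-R'\|_F.\tag{10}$$

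For a pair $(X,Z)$, define
$$Y=\begin{bmatrix}X\\Z\end{bmatrix},\qquad M=(Y^TY)^{1/2},\qquad R=YM.$$
Then $\|M\|_F\le\sqrt2$ and $(RR^T)^{1/2}=YY^T$. The off-diagonal blocks of $YY^T$ are $XZ^T$ and its transpose. For two such pairs, (10) therefore gives
$$\|XZ^T-X'Z'^T\|_F\le\|R-R'\|_F.$$

Let $H'$ be an independent copy of $H$. The last inequality says that the increments of $\langle X,GZ\rangle=\langle G,XZ^T\rangle$ are dominated by those of
$$\langle H,XM\rangle+\langle H',ZM\rangle.$$
This process is at most $\sqrt2(\|H^TX\|_F+\|H'^TZ\|_F)$. The claim follows from F1. ∎

**Lemma A.5.** *If $F$ is $\gamma$-small and $J\ge1$ is an integer, then*
$$\mathbb E\sup_{\|M\|_F\le1}F(HM)\le4J\Big(\gamma\sqrt q+5\sqrt{N^{1+1/J}}\Big).$$

*Proof.* **(i) Matrices of bounded rank.** Fix an integer $1\le d\le N$, and put $w=5\sqrt{Nd}$. Define
$$\|M\|_{(d)}=\gamma\sqrt q\,\|M\|_F+w\|M\|,\qquad\Gamma_d=\sup\{F(HM):\operatorname{rank}M\le d,\ \|M\|_{(d)}\le1\}.$$
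The supremum is finite because $F(HM)\le\|H\|_F\|M\|$. We claim that $\mathbb E\Gamma_d\le4$.

We build a net as in Candès & Plan (2011). Every admissible $M$ equals $U\Sigma V^T$, where $U,V\in\mathbb R^{N\times d}$ have spectral norm at most one, and $\Sigma$ is diagonal with $\|\Sigma\|_{(d)}\le1$. Take $1/12$-nets of these three balls by F3. Their products form a set $\mathbb M$ of at most $25^{3Nd}$ admissible matrices. Every admissible $M$ has some $M'\in\mathbb M$ with $\|M-M'\|_{(d)}\le1/4$.

The difference $M-M'$ has rank at most $2d$. Splitting its SVD writes it as a sum of two matrices, each of rank at most $d$ and $(d)$-norm at most $1/4$. Hence
$$\Gamma_d\le\max_{M'\in\mathbb M}F(HM')+\tfrac12\Gamma_d.$$

The map $H\mapsto F(HM')$ is $\|M'\|$-Lipschitz. Let $\zeta$ be the maximum of $0$ and the quantities $(F(HM')-\mathbb EF(HM'))/\|M'\|$ over nonzero $M'\in\mathbb M$. By F2,
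$$\mathbb E\zeta\le\sqrt{2\log(25^{3Nd}+1)}\le w.$$
For $M'\in\mathbb M$, we have $F(HM')\le\gamma\sqrt q\|M'\|_F+\zeta\|M'\|\le1+\zeta/w$. Thus $\Gamma_d\le2+2\zeta/w$, which proves the claim.

**(ii) Arbitrary matrices.** Put $\rho=N^{1/J}$, $d_0=0$ and $d_j=\lfloor\rho^j\rfloor$ for $1\le j\le J$, so that $d_J=N$. Given $M$ with $\|M\|_F\le1$, let $M^{(j)}$ consist of the SVD terms with indices in $(d_{j-1},d_j]$, in decreasing order of singular value. Then
$$\operatorname{rank}M^{(j)}\le d_j,\qquad\|M^{(j)}\|_F\le1,\qquad\|M^{(j)}\|\le(d_{j-1}+1)^{-1/2}\le\rho^{-(j-1)/2}.$$
It follows that $\|M^{(j)}\|_{(d_j)}\le\gamma\sqrt q+5\sqrt{N\rho}$, and so
$$F(HM)\le\big(\gamma\sqrt q+5\sqrt{N\rho}\big)\sum_{j=1}^J\Gamma_{d_j}.$$
Take the supremum over $M$ and then the expectation. ∎

**Theorem A.6.** *Let $F$ be a fixed $\gamma$-small seminorm, let $J\ge1$ and $1\le h\le q$ be integers, and let $\Phi$ be Haar distributed on $O(q)$. Let $\mathbb S$ be the set of $Z\in\mathbb R^{q\times N}$ with $\|Z\|_F\le1$ and at most $h$ nonzero entries in each column. For $u>0$, with probability at least $1-e^{-(q-2)u^2/24}$,*
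$$\sup_{Z\in\mathbb S}F(\Phi Z)\le10J\gamma+52J\sqrt{\frac{N^{1+1/J}}q}+6\sqrt{\frac hq\log\frac{eq}h}+u.$$

*Proof.* Define the seminorm $f(V)=\sup_{Z\in\mathbb S}F(VZ)$ on $q\times q$ matrices.

**(i) A Gaussian transform.** By duality, $F(W)=\sup_{X\in\mathbb X}\langle X,W\rangle$ for a compact subset $\mathbb X$ of the Frobenius unit ball. Hence
$$\sup_{X\in\mathbb X}\|H^TX\|_F=\sup_{\|M\|_F\le1}F(HM),$$
whose expectation is bounded in Lemma A.5.

Working column by column, $\sup_{Z\in\mathbb S}\|H^TZ\|_F$ is at most the largest spectral norm of an $h\times N$ submatrix of $H$. By F2, its expectation is at most $\sqrt N+\sqrt h+\sqrt{2h\log(eq/h)}$. Lemma A.4 now gives
$$\mathbb Ef(G)\le\sqrt2\Big(4J\gamma\sqrt q+21J\sqrt{N^{1+1/J}}+(1+\sqrt2)\sqrt{h\log(eq/h)}\Big).\tag{11}$$

**(ii) A Haar transform.** We use the comparison of Marcus & Pisier (1981). In the polar decomposition $G=\Phi|G|$, the factor $\Phi$ is Haar distributed and independent of $|G|=(G^TG)^{1/2}$. By rotation invariance, $\mathbb E|G|=aI$ for a scalar $a$.

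We have $\mathbb E\operatorname{tr}|G|^2=q^2$ and $\mathbb E\operatorname{tr}|G|^4=q^2(2q+1)\le3q^3$. Hölder's inequality gives
$$qa=\mathbb E\operatorname{tr}|G|\ge\frac{(q^2)^{3/2}}{(3q^3)^{1/2}},$$
so $a\ge\sqrt{q/3}$. Since $\mathbb E[G\mid\Phi]=a\Phi$, Jensen's inequality yields $\mathbb Ef(\Phi)\le\sqrt{3/q}\,\mathbb Ef(G)$. With (11), this bounds $\mathbb Ef(\Phi)$ by the first three terms in the statement.

**(iii) Concentration.** The function $f$ is $1$-Lipschitz in the Frobenius norm. It is unchanged when a column of $\Phi$ changes sign, because $\mathbb S$ is invariant under sign changes of rows. Its law on $O(q)$ therefore equals its law on $SO(q)$, and F4 completes the proof. ∎

### A.5. Proof of Theorems 5.4 and 5.5

Put $u=1/112$, $c=u^2/48$ and $J=\lceil2/\eta\rceil$. Choose $\alpha\in(0,1/2)$, $\delta\in(0,1/4)$ and $C_\eta\ge\max(4,1/\alpha)$ such that
$$6\sqrt{2\alpha\log\frac e{2\alpha}}\le u,\qquad10J\sqrt2\,(6\sqrt\delta)^{1/4}\le u,\qquad\frac{52J}{\sqrt{C_\eta}}\le u.$$
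Neither $\alpha$ nor $c$ depends on $\eta$.

By Lemma A.3, the seminorm $F_{2\sqrt\delta}$ and the two one-sided seminorms are $\gamma$-small with $\gamma=\sqrt2(6\sqrt\delta)^{1/4}\ge\sqrt\delta$. None of them depends on $\Phi$. Apply Theorem A.6 to each with $h=2m$.

We have $N^{1+1/J}\le n^{2+\eta}\le q/C_\eta$, and $x\log(e/x)$ is increasing on $(0,1]$. The bound in Theorem A.6 is therefore at most $4u=1/28$. Each application fails with probability at most $e^{-cq}$.

The application to $F_{2\sqrt\delta}$ is (4). If $\mathcal X=\mathbf P\mathcal X\mathbf Q$ with orthogonal projections in $\mathbb K(2\sqrt\delta)$, then (4) gives
$$\langle\mathcal X,\mathcal Z\rangle=\langle\mathcal X,\mathbf P\mathcal Z\mathbf Q\rangle\le\tfrac1{28}\|\mathcal X\|_F\|\mathcal Z\|_F$$
for every $2m$-sparse $\mathcal Z$. Taking $\mathcal Z$ to be the restriction of $\mathcal X$ to the given set proves Theorem 5.4.

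The other two applications give (3). A union bound and Proposition 5.3 prove Theorem 5.5. ∎

### A.6. Proof of Theorem 5.6

In each case we construct groups of at most $b$ row indices, and similarly for columns. For each group we find orthogonal projections in $\mathbb K(\delta)$, independent of $\Phi$, whose ranges contain the restricted column spaces (respectively, row spaces) of the $\hat L_k^*$.

Theorem 5.5 then applies to each of the at most $n^2$ nonempty blocks. Its total failure probability is at most $3n^2e^{-cq}$. In both cases $q\ge K\log(nq)$, so this is at most $\frac12(nq)^{-10}$ for large $K$. The triangle inequality in $\ell_2$ combines the blockwise bounds into (5). It remains to construct the groups with failure probability at most $\frac12(nq)^{-10}$.

**Case (a).** If $n\le b$, use a single group. Otherwise, assign each index independently and uniformly to one of $g=\lceil8n/b\rceil$ groups. With $p=1/g$, we have $b/9\le pn\le b/8$.

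Write $P_k^*=U_kU_k^T$, where $U_k$ has orthonormal columns, and put $\bar P=q^{-1}\sum_kP_k^*$. For a fixed group $I$, we apply F5 three times.

- The bound $|I|\le b$ fails with probability at most $e^{-b}$.
- The matrix $U_k(I,:)^TU_k(I,:)$ has mean $p$ times the identity, and its summands have norm at most $\nu/n$. Except with probability $qn\,e^{-b/(72\nu)}$, its smallest eigenvalue is at least $p/2$ for every $k$ with $P_k^*\ne0$.
- We have $\|\bar P(I,I)\|=\|\sum_{i\in I}\bar P^{1/2}e_ie_i^T\bar P^{1/2}\|$, where the $e_i$ are the standard basis vectors. The summands have norm at most $\nu/n$, and the mean of the sum has norm at most $p\delta/16$. Hence $\|\bar P(I,I)\|\le p\delta/2$, except with probability $n\,e^{-\delta b/(18\nu)}$.

On these events, the orthogonal projection onto the range of $U_k(I,:)$ is at most $(2/p)P_k^*(I,I)$ in the semidefinite order. The average of these projections has norm at most $(2/p)\|\bar P(I,I)\|\le\delta$.

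The columns are treated in the same way. There are at most $18n$ groups in total. Since $b\ge K\nu\log(nq)$, a union bound suffices for large $K$.

**Case (b).** Put $b'=\min(n,b)$. Split the indices into $\lceil n/b'\rceil$ groups whose sizes differ by at most one. Each size lies in $[b'/2,b']$.

For a group $I$, the ranges of the matrices $X_k(I,:)$ are independent uniformly distributed subspaces of dimensions $\min(r_k,|I|)$. The mean of the sum of their projections is a multiple of the identity. Its norm is at most $2\sum_kr_k/b'\le\delta q/8$, provided that $K\ge16/\delta$.

By F5, these projections lie in $\mathbb K(\delta)$ except with probability $|I|e^{-\delta q}$. Summing over all row and column groups gives $2ne^{-\delta q}$, which is small enough for large $K$. ∎

### A.7. Proof of Proposition 6.1

Write $\|\mathcal X\|_*=\sum_k\|\hat X_k\|_*$, and suppose that $(\mathcal L^*,\mathcal S^*)$ solves (1). Comparing it with the feasible pairs $(0,\mathcal D)$ and $(\mathcal D,0)$ and using the triangle inequality gives
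$$\frac{\|\mathcal L^*\|_*}{\|\mathcal L^*\|_1}\le\lambda\le\frac{\|\mathcal S^*\|_*}{\|\mathcal S^*\|_1}.$$

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values of the transformed slices of $\mathcal L^*$. Multiplying $\|\mathcal L^*\|_*\ge\|\mathcal L^*\|_F^2/\sigma_{\max}$ by $\|\mathcal L^*\|_*\ge s_r\sigma_{\min}$ gives $\|\mathcal L^*\|_*\ge\sqrt{s_r/\kappa}\,\|\mathcal L^*\|_F$. Also $\|\mathcal L^*\|_1\le\sqrt{Nq}\,\|\mathcal L^*\|_F$. The left ratio is therefore at least $\sqrt{s_r/(\kappa Nq)}$.

Every transformed slice of $\mathcal S^*$ has rank at most one, so $\|\mathcal S^*\|_*\le\sqrt q\,\|\mathcal S^*\|_F=\sqrt{qNh}$. Since $\|\mathcal S^*\|_1=Nh$, the right ratio is at most $\sqrt{q/(Nh)}$. Together these bounds force $h/q\le\kappa q/s_r$, a contradiction. ∎
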